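\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\dpm}{Datalog$^\pm$}
\newcommand{\GWS}{\textsf{GroundWS}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\body}{\mathit{body}}
\newcommand{\head}{\mathit{head}}
\newcommand{\ans}{\mathit{ans}}

\begin{document}
\pagestyle{plain}

\title{A Short Proof for Query-Driven Grounding\\
under Weakly-Sticky Datalog$^\pm$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Weakly-sticky (WS) \dpm{} is a language of existential rules that contains
both the sticky and the weakly-acyclic programs. Milani, Cal\`\i{} and
Bertossi answer a conjunctive query under a WS program with a grounding
algorithm, \GWS{}, that stops the chase early and resumes it once per query
variable. Their main theorem says that the grounding preserves the answers,
and that it takes polynomial time in the data and doubly exponential time
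overall. We give a short proof of this theorem. Completeness follows from one
backward and one forward pass over a finite chase sequence, and the only
result taken from the literature is the universality of the chase. The
stopping test of \GWS{} can be read in several ways. We let it fix the nulls
that already occupy a finite-rank position of the current instance, as in the
procedure on which \GWS{} is based, and we show that two other readings make
the theorem false.
\end{abstract}

\section{Introduction}

\dpm{} languages describe ontologies by rules whose heads may assert the
existence of unknown values. A conjunctive query (CQ) over such an ontology is
answered on the \emph{chase}, which applies the rules to the database and
represents the unknown values by labelled nulls. The chase can be infinite.
For the \emph{weakly-sticky} (WS) programs of Cal\`\i, Gottlob and
Pieris~\cite{cgp}, CQ answering is nevertheless tractable in the size of the
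data.

As an example, take the database $\{p(a,b)\}$ and the rules
\[
p(X,Y)\to\exists Z\,p(Y,Z), \qquad p(X,Y),\,p(Y,Z)\to r(X,Y).
\]
The chase builds an infinite path $p(b,\zeta_1),p(\zeta_1,\zeta_2),\ldots$
One can stop it by refusing $p(\zeta_1,\zeta_2)$, on the grounds that this
atom maps homomorphically onto $p(b,\zeta_1)$. This loses the join on
$\zeta_1$, and with it the atom $r(b,\zeta_1)$. The remedy is to \emph{freeze}
$\zeta_1$, so that homomorphisms must fix it, and to \emph{resume} the chase.

Freezing and resumption were introduced for shy programs by Leone, Manna,
Terracina and Veltri~\cite{leone}, and adapted to WS programs by Milani and
Bertossi~\cite{mb15}. On this basis Milani, Cal\`\i{} and Bertossi designed
the grounding algorithm \GWS{}. Their main theorem~\cite[Theorem~1]{mcb}
bounds its running time and states that one resumption per query variable
suffices.

The difficult part is completeness. An atom that stands in for a refused one
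may contain different nulls, and the stand-ins for two atoms need not join.
The proof in~\cite{mcb} argues that resumptions recover the refused rule
applications that the query needs, and that stickiness limits how many
resumptions this takes. It does not construct the resulting match of the
query. Later work~\cite{mb16,bm21} treats related algorithms for larger
classes of programs by means of proof schemas for the query, whose depth is
bounded in terms of the values used in joins. The nondeterministic algorithm
of~\cite{cgp} also rests on tree-shaped proofs.

Our proof uses no proof trees, depth bounds or program transformations, and it
does not examine which applications were refused. It has two steps.
\begin{enumerate}
\item Given a shortest chase sequence for an answer, we \emph{track} the
constants, the terms in finite-rank positions, and the nulls in the match of
the query. A backward pass shows that every join is on a tracked term.
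\item A forward pass replays the sequence inside the grounding and ignores all
untracked arguments. It moves to a later resumption only when a null of the
query match is created.
\end{enumerate}
The first step is a form of the stickiness property of~\cite{cgp}, which we
prove directly. Spending one resumption on each null of the match is the idea
of~\cite{leone}, also used in~\cite{mcb}. Ignoring arguments that are never
joined is close in spirit to Marnette's reduction of sticky rules to lossless
ones~\cite{marnette}. The running time follows, as in~\cite{mcb}, from the
rank argument of Fagin et al.~\cite{fagin} and a count of atoms up to renaming
of nulls; we carry out both counts. Our contribution is the invariant of the
second step, which reduces completeness to a short induction. The hybrid
rewriting method of~\cite{mcb} does not depend on this theorem and is not
discussed here.

\section{Preliminaries}

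We fix the notation and recall the definition of WS programs.

\subsection{Basic definitions}

Terms are constants, nulls or variables. A \emph{position} $p[i]$ is the
$i$-th argument place of a predicate $p$. An \emph{instance} is a set of atoms
over constants and nulls, and a \emph{database} is a finite instance without
nulls. All mappings of terms fix the constants and act on atoms argument by
argument.

A \emph{rule} $\sigma$ has the form
$\body(\sigma)\to\exists\vec Z\,\head(\sigma)$. The body is a finite set of
atoms and, as in~\cite{mcb}, the head is one atom; their arguments are
variables or constants. The \emph{frontier} of $\sigma$ is the set of
variables common to body and head. The other head variables, $\vec Z$, are
\emph{existential}. Different rules have disjoint variables. A \emph{program}
$\PP=(\Sigma,D)$ is a finite set of rules together with a database.

A CQ has the form $q(\vec X)\leftarrow\body(q)$, and its variables outside
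$\vec X$ are \emph{existential}. A \emph{match} of $q$ in an instance $I$ is a
mapping $\mu$ with $\mu(\body(q))\subseteq I$. We write $q(I)$ for the set of
tuples $\mu(\vec X)$ that come from a match and consist of constants. The set
$\ans(q,\PP)$ is the intersection of the sets $q(I)$ over all instances
$I\supseteq D$ that satisfy $\Sigma$.

\subsection{Chase Sequences}

A \emph{chase sequence} of $\PP$ is a finite sequence
$(\sigma_1,h_1),\ldots,(\sigma_n,h_n)$ of rules and assignments, with instances
\[
J_0=D,\qquad J_j=J_{j-1}\cup\{\alpha_j\},\qquad \alpha_j=h_j(\head(\sigma_j)),
\]
such that $h_j(\body(\sigma_j))\subseteq J_{j-1}$ and $h_j$ sends the
existential variables of $\sigma_j$ to distinct nulls absent from $J_{j-1}$.
We use the universality of the chase~\cite{deutsch,fagin} in the following
form, which holds for all programs.
\begin{description}
\item[(U)] A tuple is in $\ans(q,\PP)$ if and only if it is in $q(J_n)$ for
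some chase sequence of $\PP$.
\end{description}

\subsection{Ranks and Weak Stickiness}

The \emph{dependency graph} of $\Sigma$ has the positions as vertices. From
each body position of a frontier variable $X$ of a rule, it has an ordinary
edge to each head position of $X$, and a \emph{special} edge to each head
position of an existential variable of that rule. The \emph{rank} of a
position is the supremum of the number of special edges on a path ending
there, where paths may repeat vertices. The set of positions of finite rank is
denoted by $\Pi_F$.

Once a null has been created, a chase sequence only copies it along ordinary
edges, and ranks do not decrease along edges. Hence:
\begin{description}
\item[(B)] If a null occurs in $J_n$ at a position of rank $r$, then the
existential variable for which it was created occurs in its rule's head at a
position of rank at most $r$.
\end{description}

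The \emph{marked} variables form the least set of body variables such that
\begin{description}
\item[(M1)] a body variable that is absent from its rule's head is marked;
\item[(M2)] a body variable that occurs in its rule's head at position $\pi$
is marked if some rule body has a marked variable at $\pi$.
\end{description}
A program is \emph{weakly-sticky} if each marked variable with more than one
occurrence in a rule body has an occurrence there at a position of $\Pi_F$.

\section{Grounding with Resumptions}\label{sec:grounding}

\GWS{} maintains a set $\Sigma'$ of variable-free rules. Let $H$ be the set of
their heads, and let $I=D\cup H$ be the current instance. A term is currently
\emph{rigid} if it is a constant, is a frozen null, or occurs in $I$ at a
position of $\Pi_F$.

A \emph{trigger} is a pair $(\sigma,h)$ with $\sigma\in\Sigma$ and
$h(\body(\sigma))\subseteq I$. Let $h'$ extend $h$ by sending the existential
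variables to distinct fresh nulls. The trigger is \emph{blocked} if
$\theta(h'(\head(\sigma)))\in H$ for some mapping $\theta$ that fixes all
rigid terms.

This is the $\Pi_F$-homomorphism test of~\cite{mcb}. That paper asks $\theta$
to fix the terms appearing in positions of $\Pi_F$, without saying in which
atoms. We take the atoms of the current instance. This agrees with the
procedure of~\cite{mb15} on which \GWS{} is based, where a null created in
such a position is frozen right after the step that creates it.
Appendix~\ref{app:test} refutes the theorem under two other readings.

Given $\PP$ and a CQ $q$ with $M$ variables, the algorithm is as follows.
\begin{enumerate}
\item Start with $\Sigma'=\varnothing$ and no frozen nulls.
\item While some trigger $(\sigma,h)$ is not blocked, choose one and add
$h'(\sigma)$ to $\Sigma'$.
\item Repeat $M$ times: freeze all nulls of $I$ and execute Step~2 again.
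\item Output $\PP'=(\Sigma',D)$.
\end{enumerate}
In~\cite{mcb} the triggers are chosen level by level. Correctness and our
bound on the number of steps hold for every order.

We call the executions of Step~2 \emph{phases} $0,\ldots,M$. Let $I_k$ be the
instance and $R_k$ the set of rigid terms at the end of phase $k$, before the
next freezing. When $\PP'$ is queried, its nulls are treated as constants but
are excluded from answers. Each rule of $\Sigma'$ has its body in $D$ and the
earlier heads. So $I_M$ is the least model of $\PP'$, and
$\ans(q,\PP')=q(I_M)$.

\begin{example}\label{ex:path}
The program of the introduction is WS, since its only repeated body variable
is unmarked. All its positions have infinite rank. Put $\zeta_0=b$. Phase $k$
adds $p(\zeta_k,\zeta_{k+1})$, and the next $p$-atom is blocked because it has
no rigid term. The $r$-atoms of $I_k$ are thus $r(a,b)$ and
$r(\zeta_{i-1},\zeta_i)$ for $1\le i\le k$. Therefore the query
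\[
q\leftarrow r(b,X_1),\,r(X_1,X_2),\ldots,r(X_{m-1},X_m)
\]
holds in $I_k$ exactly when $k\ge m$.\qed
\end{example}

We can now state the theorem of Milani, Cal\`\i{} and Bertossi.

\begin{theorem}\label{th:main}
Let $\PP=(\Sigma,D)$ be a WS program and $q$ a CQ. With the blocking test
above, \GWS{} outputs a ground program $\PP'$ with
$\ans(q,\PP')=\ans(q,\PP)$. Its running time is polynomial in the size of $D$
for fixed $\Sigma$ and $q$, and at most doubly exponential in the size of
$\PP$ and $q$.
\end{theorem}

The time bounds do not need weak stickiness.

\begin{proposition}\label{prop:time}
Let $\PP=(\Sigma,D)$ be any program, let $s\ge2$ bound the size of $\Sigma$,
and let $d\ge s$ bound the size of $\PP$. Then phases $0,\ldots,M$ terminate,
in total time $d^{\,s^{O(s+M)}}$.
\end{proposition}

\noindent\textsl{Proof (sketch):}
The number of rigid terms grows at most polynomially from one rank to the next
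and from one phase to the next, because a phase never adds two atoms that are
equal up to renaming of non-rigid nulls. Appendix~\ref{app:time} gives the
complete count.\qed

\section{Replaying a Chase Sequence in the Grounding}\label{sec:replay}

For completeness we need only two properties of the grounding.
\begin{description}
\item[(R)] The sets $I_k$ and $R_k$ increase with $k$, and $D\subseteq I_0$.
The set $R_k$ contains the constants, the terms at positions of $\Pi_F$ in
$I_k$, and, if $k>0$, all terms of $I_{k-1}$.
\item[(S)] If $\sigma\in\Sigma$ and $e(\body(\sigma))\subseteq I_k$, then there
is an assignment $f$ with $f(\head(\sigma))\in I_k$ such that $f(X)=e(X)$ for
each frontier variable $X$ with $e(X)\in R_k$.
\end{description}
Property (R) holds by construction. For (S), the trigger $(\sigma,e)$ is
blocked by some $\theta$ at the end of phase $k$, and we take
$f=\theta\circ e'$.

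Let $\PP$ be WS and let $\vec c\in\ans(q,\PP)$. By (U), we can fix a
\emph{shortest} chase sequence $(\sigma_1,h_1),\ldots,(\sigma_n,h_n)$ with
$\vec c\in q(J_n)$, and a match $\mu$ in $J_n$ that yields $\vec c$. Each
$\alpha_j$ lies in $\mu(\body(q))$ or in $h_i(\body(\sigma_i))$ for some
$i>j$, since otherwise step $j$ could be deleted.

Let $Q$ be the set of nulls in $\mu(\body(q))$. They are values of existential
variables of $q$, so $|Q|\le M$. Call a term \emph{tracked} if it is a
constant, belongs to $Q$, or occurs in $J_n$ at a position of $\Pi_F$. In
particular, every term of $\mu(\body(q))$ is tracked.

\begin{lemma}\label{lem:once}
If $X$ is a body variable of $\sigma_j$ and $h_j(X)$ is untracked, then $X$
occurs only once in $\body(\sigma_j)$.
\end{lemma}

\begin{proof}
Since $h_j(X)$ is untracked, $X$ occupies no position of $\Pi_F$. By weak
stickiness it is enough to show that $X$ is marked, which we do by downward
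induction on $j$. If $X$ is absent from the head, (M1) applies. Otherwise $X$
occurs in the head at some position $\pi$. Then $\alpha_j$ contains an
untracked null, so it is not in $\mu(\body(q))$. Hence $\alpha_j=h_i(\beta)$
for some $i>j$ and $\beta\in\body(\sigma_i)$. The argument of $\beta$ at $\pi$
is a variable $Y$ with $h_i(Y)=h_j(X)$. By induction $Y$ is marked, and by
(M2) so is $X$.\qed
\end{proof}

Let $g$ be a mapping defined on the tracked terms of an atom
$p(t_1,\ldots,t_r)$. A \emph{shadow} of this atom under $g$ is an atom
$p(u_1,\ldots,u_r)$ such that
\[
u_i=g(t_i)\quad\text{whenever $t_i$ is tracked.}
\]
The other arguments are arbitrary. Two occurrences of the same untracked null,
even within one atom, may be replaced by different terms.

\begin{lemma}\label{lem:replay}
For $0\le j\le n$, let $k_j$ be the number of nulls of $Q$ that occur in
$J_j$. There is a mapping $g$ from the tracked terms of $J_j$ to $R_{k_j}$,
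fixing the constants, under which every atom of $J_j$ has a shadow in
$I_{k_j}$.
\end{lemma}

\begin{proof}
For $j=0$, each atom of $D$ is its own shadow. Assume that $g$ works for
$j-1$, and write $\sigma=\sigma_j$, $h=h_j$ and $k=k_{j-1}$.

\smallskip\noindent\emph{The body.}
For each $\beta\in\body(\sigma)$ choose a shadow $\beta^*\in I_k$ of
$h(\beta)$. For a body variable $X$, put $e(X)=g(h(X))$ if $h(X)$ is tracked.
Otherwise $X$ has a single occurrence by Lemma~\ref{lem:once}, in some atom
$\beta$, and we let $e(X)$ be the corresponding argument of $\beta^*$. Then
$e(\beta)=\beta^*$ for every $\beta$, so $e(\body(\sigma))\subseteq I_k$.

\smallskip\noindent\emph{The head.}
The values of $g$ lie in $R_k$. Hence (S) gives an assignment $f$ with
$f(\head(\sigma))\in I_k$ and $f(X)=g(h(X))$ for each frontier variable $X$
with $h(X)$ tracked. For each existential variable $Z$ with $h(Z)$ tracked,
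extend $g$ by
\[
g(h(Z)):=f(Z).
\]
The nulls $h(Z)$ are distinct and new, so this is well defined and the earlier
shadows remain shadows. Now $f(\head(\sigma))$ is a shadow of $\alpha_j$ in
$I_k\subseteq I_{k_j}$.

\smallskip\noindent\emph{The new values are rigid.}
We check that each new value $f(Z)$ of $g$ is in $R_{k_j}$. If $h(Z)\in Q$,
then $k_j>k$, and by (R) all terms of $I_k$ are in $R_{k_j}$. Otherwise $h(Z)$
occurs in $J_n$ at a position of $\Pi_F$. By (B), $Z$ occupies a position of
$\Pi_F$ in $\head(\sigma)$. So $f(Z)$ occurs at that position in $I_k$, and
$f(Z)\in R_k\subseteq R_{k_j}$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:main}:}
Proposition~\ref{prop:time} gives termination and both time bounds. The run of
\GWS{} is a chase sequence, so $q(I_M)\subseteq\ans(q,\PP)$ by (U).
Conversely, let $\vec c\in\ans(q,\PP)$, fix $\mu$ and $Q$ as above, and take
$g$ from Lemma~\ref{lem:replay} with $j=n$. An atom of $\mu(\body(q))$ has only
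tracked terms, so its only shadow is its image under $g$. Thus $g\circ\mu$ is
a match of $q$ in $I_{|Q|}\subseteq I_M$. It yields $\vec c$ because $g$ fixes
the constants. Hence $\ans(q,\PP)=q(I_M)=\ans(q,\PP')$.\qed

\section{Conclusions}

We proved the correctness and the time bounds of \GWS{} for WS programs, with
the blocking test of Section~\ref{sec:grounding}. Weak stickiness is used
once, to show that an untracked null is never joined. After that, shadows of
the body atoms of a rule always fit together, and a chase sequence can be
replayed one step at a time.

The proof places the match in $I_{|Q|}$. So $m$ resumptions serve all CQs with
at most $m$ existential variables, which justifies the off-line use of the
grounding proposed in~\cite{mcb}. By Example~\ref{ex:path}, fewer than $m$
resumptions do not suffice in general.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:time}}\label{app:time}

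Put $x_i=d^{(4s)^i}$, so that $x_{i+1}=x_i^{4s}$ and $x_i\ge d\ge s\ge2$.
Consider any finite initial part of the run, and count only the constants of
$\PP$ and the nulls created in this part. Our bounds do not depend on its
length, so they also prove termination.

\smallskip\noindent\emph{Terms in finite-rank positions.}
A rule is never applied twice with the same frontier values: the second
trigger would be blocked by sending its fresh nulls to those of the first. A
null is therefore determined by its existential variable and the frontier
values at its creation.

Let $A_r$ consist of the constants and the terms that occur at a position of
rank less than $r$. Then $|A_0|\le x_0$. By (B), a null in $A_{r+1}$ was
created at a position of rank at most $r$. Each frontier variable of the
creating rule has a special edge to that position, so its value was in $A_r$.
By induction,
\[
|A_{r+1}|\le d+s\,x_r^{\,s}\le x_{r+1}.
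\]
Finite ranks are at most $s$, since a path with more than $s$ special edges
contains a cycle through a special edge. So there are at most $x_{s+1}$ terms
that are constants or occur at a position of $\Pi_F$.

\smallskip\noindent\emph{Atoms added in a phase.}
We show by induction on $k$ that at most $x=x_{s+1+k}$ terms are rigid at some
time during phase $k$. For $k=0$ this was just proved. Assume it for $k$. In
each atom added in phase $k$, keep those terms and rename the remaining nulls
to $*_1,*_2,\ldots$ in order of first occurrence. If two steps gave the same
result, the later head would map onto the earlier one by a mapping that fixes
all rigid terms, and its trigger would have been blocked. Hence the phase has
at most $s(x+s)^s\le x^{4s}$ steps and creates at most $s^2(x+s)^s$ nulls.

A term that is rigid in phase $k+1$ was rigid in phase $k$, was created in
phase $k$, or occurs at a position of $\Pi_F$. As $x+s\le x^2$, the number of
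such terms is at most
\[
x+s^2(x+s)^s+x_{s+1}\le 2x+x^{2s+2}\le x^{4s}=x_{s+2+k}.
\]
This completes the induction.

\smallskip\noindent\emph{Time.}
The number of steps and the number of atoms are both at most
$L=d+(M+1)\,x_{s+M+2}$. The set $\Pi_F$ is computed by graph reachability. At
each step we list the at most $sL^s$ triggers, compare the head of each with
every atom of $H$, argument by argument, and choose an unblocked one, for
instance one of least level. The total time is
$L^{O(s)}=d^{\,s^{O(s+M)}}$.\qed

\subsection{Two Other Readings of the Test}\label{app:test}

The following examples are not used in the proof. They explain our reading of
the test in Section~\ref{sec:grounding}.

Suppose first that $\theta$ must also fix the \emph{fresh} nulls at positions
of $\Pi_F$ in the candidate head. Take $D=\{r(a,b)\}$ and the WS rule
$r(X,Y)\to\exists Z\,r(X,Z)$. The position $r[2]$ has rank $1$, so no trigger
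is ever blocked. Each step creates a new trigger, and the algorithm runs
forever, even if no trigger is applied twice.

Suppose instead that, besides constants and frozen nulls, $\theta$ need only
fix terms at positions of $\Pi_F$ \emph{in the candidate head}. Take
$D=\{v(a),v(b)\}$ and the rules
\[
\begin{array}{l@{\qquad}l}
v(X)\to\exists Y\,r(X,Y), & p(X,Y)\to\exists Z\,p(Y,Z),\\[2pt]
r(X,Y)\to\exists Z\,p(Y,Z), & r(X,Y),\,p(Y,Z)\to u(X).
\end{array}
\]
The only repeated body variable occurs at $r[2]\in\Pi_F$, so the program is
WS. Both positions of $p$ have infinite rank, and every $p$-atom consists of
two distinct nulls. In phase $0$ the first $p$-atom therefore blocks all
others, and only one of $u(a)$ and $u(b)$ is derived. The query
$q\leftarrow u(a),u(b)$ is entailed by the program. It has no variables, so
there is no resumption, and the answer is missed.

\end{document}
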